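# Tracy–Widom limits for Kendall's tau in all dimensions and at all four spectral edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao proved the Tracy–Widom law for the largest eigenvalue of the Kendall rank correlation matrix when the dimension $p$ is proportional to the sample size $n$. We prove it under the sole assumption $\min(n,p)\to\infty$. We also prove Tracy–Widom laws, with explicit centerings, at the three other edges of the spectrum. This covers the smallest nonzero eigenvalue whenever $p/n$ and $p/\binom n2$ stay away from $1$, including the quadratic regime $p\asymp n^2$.

## 1. Introduction

Consider a $p\times n$ data matrix $(w_{ki})$ with independent entries, in which the entries of each row share a continuous distribution. The columns are thus $n$ samples of a vector with $p$ independent components. No moments are required. Our standing assumption on the dimensions is
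$$\min(n,p)\to\infty. \tag{1.1}$$

### 1.1. Kendall rank correlation matrix

Put
$$M=\binom n2,\qquad r=n-1,\qquad m=M-r .$$
Attach to the $k$-th row the vector $\mathbf s_k=(\operatorname{sign}(w_{ki}-w_{kj}))_{i<j}\in\mathbb R^M$. Kendall's tau between rows $k$ and $l$ is $\mathbf s_k'\mathbf s_l/M$, and the Kendall rank correlation matrix is
$$K=M^{-1}(\mathbf s_k'\mathbf s_l)_{k,l=1}^p .$$
Eigenvalues are always listed in decreasing order, $\lambda_1\ge\lambda_2\ge\cdots$.

### 1.2. Motivation

The law of $K$ does not depend on the marginals, so its extreme eigenvalues give distribution-free tests of independence. Bao [Bao] proved that $\lambda_1(K)$ has a Tracy–Widom limit if $p/n\to c\in(0,\infty)$. Later work treated linear spectral statistics [LWL] and the global spectrum under dependence [LWW]. For Wishart matrices, the Tracy–Widom law of Johnstone [Jo] needs no relation between the dimensions [EK], and it also holds for the smallest eigenvalue [FS]. We prove the corresponding statements for $K$.

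The closest general results concern sample covariance matrices of vectors with dependent coordinates. Local laws were proved in [FMPW, MM]. Tracy–Widom limits were proved by Chen and Lyu [CL], by Ma, Yu and Zhou [MYZ], and at every regular edge by Ma, Fan and Misiakiewicz [MFM]. These papers assume proportional dimensions, a bounded population covariance, and concentration of quadratic forms on the scale of the Frobenius norm (up to a fluctuating length in [MYZ]). The vectors $\mathbf s_k$ satisfy the first condition only when $p\asymp n^2$, and they violate the other two; see (2.1) and Remark 2.4.

### 1.3. Global behavior of the spectrum

If $p/n\to c$, the empirical spectral distribution of $K$ converges to the law of $\frac13+\frac23Y$, where $Y$ is Marchenko–Pastur distributed [BLR]. If $p/n\to0$, a semicircle appears after rescaling [DFH]. If $p\asymp n^2$, there is a second Marchenko–Pastur limit [BES].

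These limits describe two groups of eigenvalues. The upper group consists of $\lambda_1,\dots,\lambda_{p\wedge r}$. When $p>r$ there is also a lower group, $\lambda_n,\dots,\lambda_{p\wedge M}$. The lower group forms the atom at $1/3$ in [BLR] and the bulk in [BES]. Each group has two edges.

### 1.4. Main results

Fix a small $\tau>0$. Each edge comes with an index $j_*$, a sign $\pm$, a pair $(q,d)$ and a condition.

| Edge | $j_*$ | Sign | $(q,d)$ | Condition |
|---|---|---|---|---|
| 1 | $1$ | $+$ | $(p,r)$ | none |
| 2 | $p\wedge r$ | $-$ | $(p,r)$ | $\lvert p/n-1\rvert\ge\tau$ |
| 3 | $n$ | $+$ | $(p-r,m)$ | $p\ge(1+\tau)n$ |
| 4 | $p\wedge M$ | $-$ | $(p-r,m)$ | $p\ge(1+\tau)n$ and $\lvert p/M-1\rvert\ge\tau$ |

Set
$$E=(\sqrt q\pm\sqrt d)^2,\qquad \sigma=E^{2/3}(qd)^{-1/6},$$
and define
$$\chi=\begin{cases}\pm\dfrac{3M\lambda_{j_*}(K)-(n+1)E-m}{(n+1)\sigma}&\text{at edges 1 and 2},\\[3mm] \pm\dfrac{3M\lambda_{j_*}(K)-(1-q^{-1})E}{\sigma}&\text{at edges 3 and 4}.\end{cases}$$
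Let $W=X'X$, where $X$ is a $d\times q$ standard Gaussian matrix. Let $\mu$ be the largest eigenvalue of $W$ for the sign $+$, and its smallest nonzero eigenvalue for the sign $-$. Put $\chi_W=\pm(\mu-E)/\sigma$.

**Theorem 1.1 (Edge universality).** *Fix an edge and assume its condition. Suppose that $n^\tau\le p\le n^{1/\tau}$. There is $\delta>0$ such that, uniformly for $s$ in bounded sets and for all large $n$,*
$$\mathbb P(\chi_W\le s-n^{-\delta})-n^{-\delta}\le\mathbb P(\chi\le s)\le\mathbb P(\chi_W\le s+n^{-\delta})+n^{-\delta}.$$

For the limit law, the polynomial relation can be dropped.

**Theorem 1.2 (Tracy–Widom laws).** *Assume (1.1). At each edge whose condition holds, $\chi\Rightarrow\mathrm{TW}_1$. In particular, (1.1) alone implies*
$$\frac{\frac{3n(n-1)}{2(n+1)}\Big(\lambda_1(K)-\frac{n-2}{3n}\Big)-(\sqrt p+\sqrt{n-1})^2}{(\sqrt p+\sqrt{n-1})\big(p^{-1/2}+(n-1)^{-1/2}\big)^{1/3}}\Longrightarrow \mathrm{TW}_1 .$$

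**Remark 1.3.** The result of [Bao] is edge 1 with $p/n\to c$. For $c>1$, edge 4 shows that the smallest eigenvalue lies at distance of order $n^{-1/2}$ below $1/3$ and fluctuates on the scale $n^{-7/6}$. The factor $1-q^{-1}$ cannot be omitted when $p=O(n^{6/5})$. We make no claim about edges 2–4 when $p/n\to1$, or about edge 4 when $p/M\to1$.

### 1.5. Proof strategy

As in [Bao], we start from the Hoeffding decomposition, prove a local law, and replace the independent vectors one at a time. This kind of Green function comparison goes back to [EYY, PY].

First, the law of inertia turns the problem into counting the positive eigenvalues of $A+\sum_k\mathbf x_k\mathbf x_k'$, where $A$ is deterministic and the $\mathbf x_k$ are isotropic. A similar reduction was used for $F$-matrices in [HPZ]. It lets us treat all four edges together.

Second, we add the vectors one at a time and follow the resolvent along a characteristic. This idea has its origin in [MP]. Stochastic versions appear in [SW, AH], and related flows for covariance matrices appear in [MM, MYZ]. Our difficulty is that quadratic forms in $\mathbf x_k$ also depend on a partial trace, which can be much larger than the Frobenius norm. We follow this partial trace along with the trace, and a positivity inequality closes the estimates. We then show that edge eigenvectors, viewed as antisymmetric $n\times n$ matrices, have small operator norm. Their overlaps with a fresh vector are therefore nearly Gaussian, in the spirit of de Jong [dJ].

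This gain suffices for the first replacements. For the remaining ones, enough Gaussian vectors are present, and we average over a sign symmetry that they provide. Finally, a perturbation argument reduces the Gaussian model to one Wishart matrix, and a central limit theorem removes the polynomial relation between $p$ and $n$.

### 1.6. Notation and organization

A prime denotes the transpose and a star the adjoint. We write $|y|$ for the Euclidean norm, and $\|B\|$, $\|B\|_F$ for the operator and Frobenius norms. Also $|B|=(B^*B)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants.

An event holds *with high probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^cY$ with high probability for every $c>0$. A sufficiently small constant $\varepsilon>0$ is fixed throughout. Put
$$N=q\wedge d,\qquad L=q\vee d,\qquad R=\sqrt{NL},\qquad \ell=N^{-\varepsilon}\sigma .$$
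Then $E\asymp L$, $\sigma\asymp RN^{-2/3}$ and $N\le p\wedge n^2$. We write $X\prec_\varepsilon Y$ if $X\prec N^{C\varepsilon}Y$ for an absolute constant $C$. All variables to which we apply these bounds have polynomially bounded moments, so the bounds pass to expectations. Except in the proof of Theorem 1.2, we assume $n^\tau\le p\le n^{1/\tau}$.

Sections 2 and 3 state the large deviation estimates and the local law. Section 4 compares our model with a Gaussian one, which Section 5 reduces to $W$. Section 6 proves the theorems. The supplementary material contains the deferred proofs and the standard tools.

## 2. Hoeffding decomposition and large deviation

### 2.1. Hoeffding decomposition

We may take all $w_{ki}$ uniform on $[0,1]$. For a generic row $(w_1,\dots,w_n)$ with sign vector $\mathbf s$, set
$$\xi_{i0}=\sqrt3\,(2w_i-1),\qquad \xi_{ij}=\sqrt3\,\big(\operatorname{sign}(w_i-w_j)-2(w_i-w_j)\big).$$
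Given either $w_i$ or $w_j$, the variable $\xi_{ij}$ is uniform on $[-\sqrt3,\sqrt3]$. Hence $\xi=((\xi_{i0})_i,(\xi_{ij})_{i<j})\in\mathbb R^{n+M}$ is centered with identity covariance. Arrays indexed like $\xi$ are extended antisymmetrically to all pairs $1\le i,j\le n$.

Define the $n\times M$ matrix $T$ by $(T'f)_{ij}=f_i-f_j$. Then $P=T'T/n$ is a projection of rank $r$, and $\sqrt3\,\mathbf s=(T',I)\xi$. Thus
$$\Sigma:=3\,\mathbb E\mathbf s\mathbf s'=(n+1)P+P^\perp. \tag{2.1}$$
We call
$$\mathbf x=\sqrt3\,\Sigma^{-1/2}\mathbf s=O\xi,\qquad O=\Sigma^{-1/2}(T',I),\qquad OO'=I,$$
a *Kendall vector*. The entries of $T\mathbf s$ are a permutation of $(2i-n-1)_{i\le n}$. Consequently $|P\mathbf x|$ and $|P^\perp\mathbf x|$ are deterministic.

For $y\in\mathbb C^M$, define a vector $v(y)\in\mathbb C^n$ and an antisymmetric $n\times n$ matrix $u(y)$ by
$$v(y)_i=(O'y)_{i0},\qquad u(y)_{ij}=(O'y)_{ij}.$$
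Then $|v(y)|^2+\frac12\|u(y)\|_F^2=|y|^2$. Define linear maps on $M\times M$ matrices by
$$\mathcal T(y\tilde y')=u(y)'u(\tilde y),\qquad \mathcal W(y\tilde y')=u(y)'\,[v(\tilde y),u(\tilde y)],\qquad \mathcal R(y\tilde y')=u(y)\otimes u(\tilde y).$$
The map $\mathcal T$ preserves positive semidefiniteness, and $\|\mathcal RB\|_F\le2\|B\|_F$. Finally, put
$$\|B\|_\star=\|B\|_F+\|\mathcal WB\|_F,\qquad \operatorname{fl}(y)=\|u(y)\|+\|v(y)\|_\infty .$$

**Lemma 2.1.** *We have $\|\mathcal TP\|\le1$ and $\|\mathcal TP^\perp\|\le n$. If $G$ is diagonal in a real orthonormal basis and $C$ is arbitrary, then*
$$\begin{gathered}\|\mathcal T(GCG)\|\vee\|\mathcal R(GCG)\|\le\|C\|\,\big\|\mathcal T|G|^2\big\|,\\ \|\mathcal W(GCG)\|_F^2\le2\|C\|^2\,\big\|\mathcal T|G|^2\big\|\,\|G\|_F^2 .\end{gathered}\tag{2.2}$$
*In particular, if $D$ and $\nu$ are diagonal in the same such basis and $|D|\le\nu$, then*
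$$\|\mathcal WD\|_F^2\le2\|\mathcal T\nu\|\operatorname{Tr}\nu\le4(\operatorname{Tr}\nu)^2. \tag{2.3}$$

### 2.2. Large deviation estimates

Below, $h\ge2$ is any fixed integer. For a symmetric matrix $B$ indexed like $\xi$, put $B^\circ_{jl}=\sum_{i=1}^nB_{ij,il}$ for $1\le j\le n$ and $0\le l\le n$. Let
$$\psi(w_1,w_2)=\mathbb E[\xi_{31}\xi_{32}\mid w_1,w_2],\qquad \psi_0(w_1)=\mathbb E[\xi_{31}\xi_{30}\mid w_1].$$

**Proposition 2.2.** *For deterministic $f$, we have $\|f'\xi\|_{L^h}\lesssim|f|$. For deterministic symmetric $B$, there is a decomposition $\xi'B\xi-\operatorname{Tr}B=Q_1(B)+Q_2(B)$, linear in $B$, with*
$$Q_2(B)=\sum_{j\ne l,\ l\ge1}B^\circ_{jl}\,\psi(w_j,w_l)+2\sum_jB^\circ_{j0}\,\psi_0(w_j), \tag{2.4}$$
$$\|Q_1(B)\|_{L^h}\lesssim\|B\|_F,\qquad \|Q_2(B)\|_{L^h}^2\lesssim\sum_{j\ne l}|B^\circ_{jl}|^2 .$$

Note that $(O'BO)^\circ=\mathcal WB$. Together with the usual Gaussian moment bounds, this gives the following.

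**Corollary 2.3.** *Let $\mathbf x$ be a Kendall vector or a standard Gaussian vector. For deterministic $y$, symmetric $B$, and any linear combination $\Pi$ of $P$ and $P^\perp$,*
$$\|y'\mathbf x\|_{L^h}\lesssim|y|,\qquad \big\||B\mathbf x|\big\|_{L^h}\lesssim\|B\|_F,\qquad \|\mathbf x'B\mathbf x-\operatorname{Tr}B\|_{L^h}\lesssim\|B-\Pi\|_\star+\|\Pi\|_F .$$

**Remark 2.4.** The term $\mathcal WB$ is needed. The form $\sum_i(P^\perp\mathbf x)_{i1}(P^\perp\mathbf x)_{i2}$ has Frobenius norm $O(\sqrt n)$. However, it equals $n\psi(w_1,w_2)+O_{\mathbb P}(\sqrt n)$, so it fluctuates on the scale $n$.

**Proposition 2.5.** *Let $\mathbf x$ be a Kendall vector and $\mathbf g$ a standard Gaussian vector. For real unit vectors $y_1,\dots,y_h$,*
$$\Big|\mathbb E\prod_iy_i'\mathbf x-\mathbb E\prod_iy_i'\mathbf g\Big|\lesssim\max_i\operatorname{fl}(y_i).$$

The proofs are in Section S1.

## 3. Local law

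Fix $s$ in a bounded set. Let $b_0$ be the value of $3M\lambda_{j_*}(K)$ that corresponds to $\chi=s$, and put $a_0=b_0/(n+1)$. Call $(a,b)$ *admissible* if $a-a_0=b-b_0\in[-2\ell,2\ell]$. The definitions give, at edges 1 and 2,
$$a\asymp L\gtrsim n,\qquad b\asymp nL,\qquad a(1-m/b)=E\pm s\sigma+O(\ell). \tag{3.1}$$
At edges 3 and 4 they give $p\asymp q$, $N\gtrsim n$, $L\gtrsim n^2$ and
$$b=(1-q^{-1})E\pm s\sigma+O(\ell),\qquad \frac{(n+1)a}{b}=1+O\Big(\frac{n\ell}L\Big),\qquad \frac Lq\lesssim n\wedge (n^{1/6}\sigma). \tag{3.2}$$

For admissible $(a,b)$, set
$$A=-aP-bP^\perp,\qquad H_k=A+\sum_{i\le k}\mathbf x_i\mathbf x_i' .$$
Here the $\mathbf x_i$ are independent, and each is either a Kendall vector or standard Gaussian. Let $(\mathcal F_k)$ be their filtration.

When $(a,b)=(a_0,b_0)$, write $H$ for the matrix $H_p$ built from the Kendall vectors of the data, and $H^g$ for the one built from Gaussian vectors. Since $\Sigma^{1/2}H\Sigma^{1/2}=3\sum_k\mathbf s_k\mathbf s_k'-b_0$, the law of inertia gives
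$$3M\lambda_{j_*}(K)>b_0\iff\lambda_{j_*}(H)>0. \tag{3.3}$$

For complex $\zeta$, define
$$\Pi=(A-\zeta)^{-1},\qquad S=\operatorname{Tr}\Pi,\qquad \beta=\frac1{1+S},\qquad z_k=\zeta+k\beta .$$

**Lemma 3.1.** *There are a constant $c_0>0$ and real numbers $\zeta_*$ and $\mathfrak a$, with $|\mathfrak a|\asymp1$, such that for $\zeta=\zeta_*+R\theta$ with $|\theta|\le c_0$,*
$$\|\Pi\|\lesssim R^{-1},\qquad \|\Pi\|_F^2\asymp L^{-1},\qquad |\beta|^2\asymp L/p,$$
$$z_p=R\big(\mathfrak a\theta^2+O(N^{-2/3}+N^{-1/2}|\theta|+|\theta|^3)\big).$$

For a parameter $\omega\in[N^\varepsilon,N^{1/5}]$, choose $\theta$ with $|\theta|=\omega N^{-1/3}$, $\operatorname{Im}\theta>0$ and $\mathfrak a\theta^2\in\mathrm i\mathbb R_+$. At the corresponding $\zeta$, put
$$J=\operatorname{Im}S,\quad \eta_k=\operatorname{Im}z_k,\quad \mathcal N_k=J\eta_k,\quad F_k=\sqrt{J/\eta_k},\quad \rho_k=\frac1n+\frac1{\mathcal N_k},\quad t_k=N^{1/3}\frac{p-k}p .$$
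Since $z_k$ is affine in $k$ and $J=\eta_0\|\Pi\|_F^2$, Lemma 3.1 yields
$$J\asymp\frac\omega\sigma,\qquad \eta_k\asymp\sigma\omega(\omega+t_k),\qquad \frac{|\beta|^2}{\sigma^2}\asymp\frac{N^{1/3}}p,\qquad \|\operatorname{Im}\Pi\|\lesssim\frac JN. \tag{3.4}$$
Also $|z_k|\asymp\eta_k\asymp\omega^2\sigma$ for $k\in\{p-1,p\}$. By Lemma 2.1, $\|\mathcal T\operatorname{Im}\Pi\|\lesssim J/n$. Define
$$G_k=(H_k-z_k)^{-1},\qquad \Delta_k=G_k-\Pi .$$

**Proposition 3.2 (Local law).** *The following hold uniformly in $k$, $\omega$, $(a,b)$ and the types of the vectors.*

(i) *(Trace and partial traces.)*
$$|\operatorname{Tr}\Delta_k|\prec\omega/\eta_k,\qquad \|\mathcal T\Delta_k\|\prec\rho_kJ,\qquad \|\Delta_k\|_\star\prec F_k .$$

(ii) *(Conditional isotropic law.) For $j\le k$ and real $\mathcal F_j$-measurable vectors $e,f$,*
$$|e'(G_k-G_j)f|\prec\mathcal N_k^{-1/2}\,(e'\operatorname{Im}G_j\,e)^{1/2}(f'\operatorname{Im}G_j\,f)^{1/2}.$$

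(iii) *(Flat eigenvectors.) Every real unit eigenvector $e$ of $H_{p-1}$ whose eigenvalue satisfies $|\lambda|\le N^{2/15}\sigma$ has $\operatorname{fl}(e)\prec N^{-1/40}$.*

Lemma 3.1 and Proposition 3.2 are proved in Section S2. Part (i) and the identity $\operatorname{Im}G_k=\eta_k|G_k|^2$ give, with high probability,
$$\sum_\alpha\big(|\lambda_\alpha(H_k)|+\omega^2\sigma\big)^{-2}\lesssim\frac1{\omega\sigma^2},\qquad k\in\{p-1,p\}. \tag{3.5}$$

## 4. Decoupling

In this section we replace the Kendall vectors by Gaussian vectors, whose coordinates are independent.

**Proposition 4.1.** *For some $c>0$ and all large $n$,*
$$\mathbb P(\lambda_{j_*}(H^g)>2\ell)-N^{-c}\le\mathbb P(\lambda_{j_*}(H)>0)\le\mathbb P(\lambda_{j_*}(H^g)>-2\ell)+N^{-c}.$$

*Proof.* Take $\omega=N^\varepsilon$ and $\eta=\sigma\omega^{-3}$. Define
$$f(x)=\tfrac12+\tfrac1\pi\big(2\arctan x-\arctan\tfrac x2\big),\qquad \mathcal X(B)=\operatorname{Tr}f(B/\eta).$$
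The function $f$ increases from $0$ to $1$, and $|f(x)-\mathbf 1_{x>0}|\lesssim|x|^{-3}$. By (3.5), the eigenvalues of $H_p$ satisfy, with high probability,
$$\sum_{|\lambda|\ge\ell}(\eta/|\lambda|)^3\le\omega^{-6}\sum_{|\lambda|\ge\ell}\ell^2/\lambda^2\lesssim\omega^{-3}.$$
Let $\Phi$ be a smooth step function that rises from $0$ to $1$ on $[j_*-\frac34,j_*-\frac14]$. With high probability,
$$\mathbf 1(\lambda_{j_*}(H_p)>\ell)\le\Phi(\mathcal X(H_p))\le\mathbf 1(\lambda_{j_*}(H_p)>-\ell).$$
We apply this with $(a,b)=(a_0+\ell,b_0+\ell)$ and with $(a_0-\ell,b_0-\ell)$. It then suffices to show that $\mathbb E\Phi(\mathcal X(H_p))$ changes by $O(N^{-c})$ when all Kendall vectors are replaced by Gaussian ones.

For $0\le k<p$, let $H_{p-1}$ contain $k$ Kendall vectors followed by $p-1-k$ Gaussian vectors. We compare the two choices of the last vector $\mathbf x$ and sum over $k$. Write $\mathbb E_x$ and $\mathbb E_g$ for the expectations over $\mathbf x$ in the Kendall and Gaussian cases. Put
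$$G(z)=(H_{p-1}-z)^{-1},\qquad \beta_*=\beta(\zeta_*)\in\mathbb R,\qquad Z_j=\mathbf x'G(\mathrm ij\eta)\mathbf x-S(\zeta_*),\quad j=1,2 .$$
The next lemma is proved in Section S3.

**Lemma 4.2.** *For either choice of $\mathbf x$, we have $\sigma Z_j\prec_\varepsilon1$. Let $Q$ be a monomial in the four variables $\sigma\operatorname{Re}Z_j$, $\sigma\operatorname{Im}Z_j$.*

(a) *If $\deg Q\le3$, then $(\mathbb E_x-\mathbb E_g)Q\prec_\varepsilon N^{-1/600}$.*

(b) *Suppose that $\deg Q=2$, that $Q$ contains an imaginary part, and that $t_k\ge N^{1/1000}$. For every bounded function $\Psi$ of the spectrum of $H_{p-1}$,*
$$\mathbb E\big[\Psi\,(\mathbb E_x-\mathbb E_g)Q\big]\prec_\varepsilon t_k^{-11/10}.$$

Adding $\mathbf x\mathbf x'$ multiplies $\det(H_{p-1}-\mathrm ij\eta)$ by
$$1+\mathbf x'G(\mathrm ij\eta)\mathbf x=\beta_*^{-1}(1+\beta_*Z_j).$$
As the rank-one term is switched on, this factor stays in the upper half-plane. Also $\beta_*Z_j\prec_\varepsilon N^{-1/3}$. Taking arguments, we get with high probability
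$$\mathcal X(H_p)=\mathcal X(H_{p-1})+\mathbf 1_{\beta_*<0}+\tfrac1\pi\operatorname{Im}\big[2\log(1+\beta_*Z_1)-\log(1+\beta_*Z_2)\big].$$

Expand $\Phi(\mathcal X(H_p))$ to third order in $\beta_*\operatorname{Re}Z_j$ and $\beta_*\operatorname{Im}Z_j$. The coefficients are bounded functions of the spectrum of $H_{p-1}$. Every nonconstant monomial contains an imaginary part, because $\beta_*$ is real.

The terms of degree at most one have equal expectations. Recall that $\beta_*^2/\sigma^2\asymp N^{1/3}/p$, which is the spacing of the points $t_k$. After summation over $k$, the other terms contribute as follows, up to factors $N^{C\varepsilon}$.

- The remainders contribute $p(N^{1/3}/p)^2\le N^{-1/3}$.
- By (a), the cubic terms contribute $p(N^{1/3}/p)^{3/2}N^{-1/600}\le N^{-1/600}$.
- By (a), the quadratic terms with $t_k<N^{1/1000}$ contribute $N^{1/1000-1/600}$.
- By (b), the other quadratic terms contribute $\int_{N^{1/1000}}^\infty t^{-11/10}\,dt\lesssim N^{-1/10000}$.

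The claim follows for small $\varepsilon$. ∎

## 5. First-order approximation

**Proposition 5.1.** *Let $(a,b)$ be admissible and let all vectors be Gaussian. One can couple $H_p$ with $W$ so that, with high probability,*
$$\mathbf 1(\mu>E\pm s\sigma+C\ell)\le\mathbf 1(\lambda_{j_*}(H_p)>0)\le\mathbf 1(\mu>E\pm s\sigma-C\ell).$$

*Proof.* Write $n_+(B)$ for the number of positive eigenvalues of $B$. Let $\Lambda,Y$ be symmetric and put $D=(|\Lambda|+\ell)^{-1/2}$. If $\|DYD\|\le\frac12$, then $\Lambda+Y$ lies between $\Lambda-\frac12(|\Lambda|+\ell)$ and $\Lambda+\frac12(|\Lambda|+\ell)$. Hence
$$\|DYD\|\le\tfrac12\quad\Longrightarrow\quad n_+(\Lambda-\ell)\le n_+(\Lambda+Y)\le n_+(\Lambda+\ell). \tag{5.1}$$

Split $(\mathbf x_1,\dots,\mathbf x_p)$ along the ranges of $P$ and $P^\perp$. This gives independent standard Gaussian matrices $X_1$ and $X_2$, of sizes $r\times p$ and $m\times p$. With $W_i=X_i'X_i$, the law of inertia gives
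$$n_+(H_p)=n_+(W_1/a+W_2/b-I). \tag{5.2}$$

*Edges 1 and 2.* Take $W=W_1$. Multiplied by $a$, the matrix on the right of (5.2) is $\Lambda+Y$, where
$$\Lambda=W-a(1-m/b),\qquad Y=(a/b)(W_2-m).$$
By (3.1) and (S.12), $\|D\|_F^2\prec_\varepsilon N/R+p/L\lesssim1$. The term $p/L$ accounts for the zero eigenvalues of $W$. Conditionally on $W$, (S.11) gives
$$\|DYD\|\prec_\varepsilon n^{-1}\big(\sqrt{m/\sigma}+1\big)\lesssim N^{-1/6}.$$
Now apply (5.1) and (3.1).

*Edges 3 and 4.* By orthogonal invariance we may assume that $W_1=V\oplus0$, where $V$ is diagonal and holds the eigenvalues of $X_1X_1'$. With high probability $V\ge cp$; see Section S4. The diagonal entries of $(X_1X_1')^{-1}$ are reciprocals of $\chi^2_{q+1}$ variables, so
$$|(q/r)\operatorname{Tr}V^{-1}-1|\prec q^{-1/2}. \tag{5.3}$$

Write $X_2=(X_0,X)$, where $X_0$ has $r$ columns, and take $W=X'X$. Multiply the matrix in (5.2) by $b$. Its upper left block is $(b/a)V+X_0'X_0-b$. By (S.11) and (3.2),
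$$\|X_0'X_0-b\|\prec q+\sqrt{qm}\lesssim n^{-1/2}\cdot np,$$
whereas $(b/a)V\gtrsim np$. So with high probability this block is positive definite, and its Schur complement lies between the two matrices
$$W-b-\varkappa X'X_0V^{-1}X_0'X,\qquad \varkappa\in\{(1-n^{-1/3})a/b,\ (1+n^{-1/3})a/b\}.$$
Write either one as $\Lambda+Y$, with
$$\vartheta=\varkappa\operatorname{Tr}V^{-1},\qquad \Lambda=(1-\vartheta)W-b,\qquad Y=-\varkappa X'\big(X_0V^{-1}X_0'-\operatorname{Tr}V^{-1}\big)X .$$
By (3.2) and (5.3), $q\vartheta=1+O(n^{-1/3}+n\ell/L)$ with high probability. Using (3.2) again, we obtain
$$b/(1-\vartheta)=E\pm s\sigma+O(\ell).$$
It follows that $\|DX'\|^2\lesssim L/\ell$, and (S.12) gives $\|DX'\|_F^2\prec_\varepsilon LN/R=R$. Apply (S.11) to the columns of $X_0$, conditionally on $V$ and $X$. Since $R\le n\sqrt p$,
$$\|DYD\|\prec_\varepsilon\frac{\sqrt{nRL/\sigma}+R}{np}\lesssim\frac R{np}\big(\sqrt n\,N^{-1/6}+1\big)\lesssim N^{-1/6}.$$
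Finally, $n_+(H_p)$ equals $r$ plus the number of positive eigenvalues of the Schur complement, and $\mu=\lambda_{j_*-r}(W)$. The claim follows from (5.1). ∎

## 6. Edge universality for $K$

*Proof of Theorem 1.1.* The matrices $H^g-2\ell$ and $H^g+2\ell$ correspond to admissible pairs. Combine (3.3) with Propositions 4.1 and 5.1, and use $\ell/\sigma=N^{-\varepsilon}$ and $N\gtrsim n^\tau$. For the sign $+$, this is the assertion. For the sign $-$, it is the assertion with $\mathbb P(\chi<s)$ in the middle. Since the bounds are uniform in $s$, a limit from the right gives the stated form. ∎

*Proof of Theorem 1.2.* By [FS, Section I.1], $\chi_W\Rightarrow\mathrm{TW}_1$ whenever $N\to\infty$, provided that $\limsup N/L<1$ in the case of the sign $-$. Theorem 1.1 therefore settles the range $n^{1/100}\le p\le n^{100}$. By passing to subsequences, it remains to treat the two ranges outside it. We compare each with its boundary.

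Let $\mathcal G$ be $k^{-1/2}$ times a sum of $k$ i.i.d. centered vectors in $\mathbb R^D$ with coordinates bounded by a constant. Let $\mathcal G^g$ be the centered Gaussian vector with the same covariance. For every $1$-Lipschitz $f$,
$$|\mathbb Ef(\mathcal G)-\mathbb Ef(\mathcal G^g)|\lesssim D^{3/2}k^{-1/6}. \tag{6.1}$$
Indeed, convolution with $N(0,k^{-1/3}I)$ changes $f$ by at most $\sqrt D\,k^{-1/6}$ and makes its third directional derivatives $O(k^{1/3})$. Lindeberg replacement then costs $O(k^{1/3}D^{3/2}k^{-1/2})$.

*The range $n\ge p^{100}$.* Only edges 1 and 2 occur. Let $\mathcal G$ be the $p\times p$ matrix with zero diagonal and entries
$$\mathcal G_{kl}=\frac3{\sqrt n}\sum_{i=1}^n(2w_{ki}-1)(2w_{li}-1),\qquad k\ne l .$$
The degenerate part of the U-statistic $K_{kl}$ has variance $O(n^{-2})$, so $\|\frac32\sqrt n(K-I)-\mathcal G\|_F=O_{\mathbb P}(p/\sqrt n)$. Also $\|\mathcal G\|_F=O_{\mathbb P}(p)$ and $(n+1)r+m=3M$. Expanding $E$ and $\sigma$, we find
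$$\chi=p^{1/6}\big(\pm\lambda_{j_*}(\mathcal G)-2\sqrt p\big)+O_{\mathbb P}(p^2n^{-1/2}).$$
The covariance of $\mathcal G$ does not depend on $n$. By (6.1) with $D=p^2$, the bounded Lipschitz distance between the laws of $\chi$ at $(n,p)$ and at $(p^{100},p)$ tends to zero.

*The range $p\ge n^{100}$.* Write $3\sum_k\mathbf s_k\mathbf s_k'=p\Sigma+\sqrt p\,\mathcal G$, so that $\|\mathcal G\|_F=O_{\mathbb P}(n^2)$. Decompose this matrix along the ranges of $P$ and $P^\perp$. With probability tending to one, the spectra of the two diagonal blocks are at distance at least $np/2$. By Schur complements, deleting the off-diagonal blocks changes each eigenvalue by $O(p\|\mathcal G\|^2/(np))=O_{\mathbb P}(n^3)$. Hence
$$\chi=d^{1/6}\big(\pm\lambda-2\sqrt d\big)+O_{\mathbb P}(n^4p^{-1/2}).$$
At edges 1 and 2, $\lambda$ is the appropriate extreme eigenvalue of the compression of $\mathcal G/(n+1)$ to the range of $P$. At edges 3 and 4, it is that of the compression of $\mathcal G$ to the range of $P^\perp$. The covariance of $\mathcal G$ does not depend on $p$. By (6.1) with $D=M^2$, the distance between the laws of $\chi$ at $(n,p)$ and at $(n,n^{100})$ tends to zero. ∎

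## Supplementary material

### S1. Proofs of the large deviation estimates

*Proof of Lemma 2.1.* The matrix $u(y)$ is the antisymmetric extension of $\Sigma^{-1/2}y$. Hence $\mathcal T\Sigma=(n-1)I$, and the first claim follows from (2.1) and positivity.

Write $G=\sum_\alpha g_\alpha e_\alpha e_\alpha'$ and $u_\alpha=u(e_\alpha)$. Then
$$\mathcal T(GCG)=\sum_{\alpha,\gamma}(g_\alpha u_\alpha')\,C_{\alpha\gamma}\,(g_\gamma u_\gamma).$$
This is the product of a block row, the matrix $C\otimes I$, and a block column. The row and the column both have squared norm $\|\mathcal T|G|^2\|$.

For $\mathcal R$, use the blocks $g_\alpha u_\alpha\otimes I$ and $I\otimes g_\gamma u_\gamma$, and note that $u_\alpha u_\alpha'=u_\alpha'u_\alpha$. For $\mathcal W$, the column has blocks $g_\gamma[v(e_\gamma),u_\gamma]$ and squared Frobenius norm at most $2\|G\|_F^2$. Taking $G=\nu^{1/2}$ gives (2.3). ∎

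*Proof of Proposition 2.2.* Let $\mathbb E_i$ denote integration over $w_i$. Call a function $f_U$ of $(w_i)_{i\in U}$ *canonical* if $\mathbb E_if_U=0$ for every $i\in U$. For canonical functions indexed by distinct sets of size at most four,
$$\Big\|\sum_Uf_U\Big\|_{L^h}^2\lesssim\sum_U\|f_U\|_\infty^2. \tag{S.1}$$
To see this, note that the sums $d_i=\sum_{\max U=i}f_U$ are martingale differences. The inequalities of Burkholder and Minkowski bound the left side by $C\sum_i\|d_i\|_{L^h}^2$. Given $w_i$, the variable $d_i$ is a sum of canonical functions of smaller sets. Induction on the size proves (S.1), and the bound on $f'\xi$ follows.

Now split each product of two coordinates of $\xi$ into canonical functions. For distinct $i,j,l\ge1$, the following are canonical:
$$\xi_{i0}^2-1,\qquad \xi_{ij}^2-1,\qquad \xi_{ij}\xi_{il}-\psi(w_j,w_l),\qquad \xi_{ij}\xi_{i0}-\psi_0(w_j).$$
So is any product of two coordinates that have no variable in common. These terms make up $Q_1(B)$. Each set $U$ arises from boundedly many entries of $B$, so (S.1) gives the bound on $Q_1$. The remaining terms are (2.4). Since $\psi$ and $\psi_0$ are canonical, (S.1) also gives the bound on $Q_2$. ∎

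*Proof of Proposition 2.5.* Since $\operatorname{fl}$ is a seminorm, polarization reduces the claim to the moments of $Y=y'\mathbf x$, with $y$ real and $|y|\lesssim1$. Write $u=u(y)$ and $v=v(y)$, and put
$$D_i=v_i\xi_{i0}+\tfrac12\sum_ju_{ij}\xi_{ij},\qquad Y_i=v_i\xi_{i0}+\sum_ju_{ij}\xi_{ij},\qquad c_i^2=v_i^2+\sum_ju_{ij}^2 .$$
Then $Y=\sum_iD_i$ and $\mathbb E_iD_i=0$, while $Y-Y_i$ does not depend on $w_i$. The $L^h$ norms of $D_i$ and $Y_i$ are $O(c_i)$. Moreover, $c_i\le\operatorname{fl}(y)$ and $\sum_ic_i^2\lesssim1$. Therefore, for fixed $k\ge1$,
$$\mathbb EY^{k+1}=\sum_i\mathbb ED_i\big(Y^k-(Y-Y_i)^k\big)=k\,\mathbb E\Big[Y^{k-1}\sum_iD_iY_i\Big]+O(\operatorname{fl}(y)).$$
The sum $\sum_iD_iY_i$ is a form $\xi'B\xi$ with $\operatorname{Tr}B=|y|^2$ and $\|B\|_F^2\lesssim\sum_ic_i^4$. It has $B^\circ_{jl}=\frac12(u'u)_{jl}$ for distinct $j,l\ge1$, and $B^\circ_{j0}=\frac34(u'v)_j$. By Proposition 2.2, its standard deviation is $O(\operatorname{fl}(y))$. Thus
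$$\mathbb EY^{k+1}=k|y|^2\,\mathbb EY^{k-1}+O(\operatorname{fl}(y)).$$
Up to the error term, this is the recursion for Gaussian moments. ∎

### S2. Proof of the local law

*Proof of Lemma 3.1.* Let $\hat a=a$ at edges 1 and 2, and $\hat a=b$ at edges 3 and 4. Thus $\hat a\asymp L$. Set
$$\zeta_*=-\frac{\hat a\sqrt q}{\sqrt q\pm\sqrt d}.$$
For small $c_0$, on the disc $|\zeta-\zeta_*|\le2c_0R$ we have
$$|\zeta|\asymp\sqrt{qL}\ge R,\qquad |\hat a+\zeta|\asymp\sqrt{dL}\ge R .$$
At edges 1 and 2, also $|b+\zeta|\asymp nL$. At edges 3 and 4, (3.2) gives $a/|\zeta|\lesssim n^{-1/2}$. The two bounds on $\Pi$ follow.

Write
$$f(\zeta):=1+S+\frac p\zeta=f_0+f_1,\qquad f_0=\frac E{\hat a}+\frac q\zeta-\frac d{\hat a+\zeta}.$$
Direct calculation gives $f_0(\zeta_*)=f_0'(\zeta_*)=0$ and $|f_0''(\zeta_*)|=2E^2/(\hat a^3R)\asymp(LR)^{-1}$. On the disc, $|f_0'''|\lesssim L^{-1}R^{-2}$.

At edges 1 and 2, (3.1) gives, on the whole disc,
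$$f_1=1-\frac mb-\frac Ea+\frac{m\zeta}{b(b+\zeta)}=O(\sigma/L).$$
At edges 3 and 4,
$$f_1=1-\frac Eb+\frac{ra}{\zeta(a+\zeta)},\qquad 1-\frac Eb=-\frac1{q-1}+O(\sigma/L).$$
The last term of $f_1$ is $O(1/q)$ on the disc. At $\zeta_*$ it equals $q^{-1}(1+O(n^{-1/2}+n\ell/L))$, which cancels $-1/(q-1)$ to leading order. Using (3.2), we conclude at all four edges that $f_1(\zeta_*)=O(\sigma/L)$, and that $|f_1|\lesssim N^{1/6}\sigma/L$ on the disc.

By Taylor's and Cauchy's estimates,
$$f=\frac RL\big(\mathfrak a_0\theta^2+O(N^{-2/3}+N^{-1/2}|\theta|+|\theta|^3)\big),$$
where $\mathfrak a_0$ is real and $|\mathfrak a_0|\asymp1$. Since $|p/\zeta|\asymp\sqrt{q/L}\ge R/L$, we have $|f|\le\frac12|p/\zeta|$ after decreasing $c_0$. Thus $1/\beta=f-p/\zeta$ gives $|\beta|^2\asymp L/p$. Finally, $z_p=\beta\zeta f$. The factor $\beta\zeta$ is analytic on the disc, real at $\zeta_*$, and of size $L$. This proves the expansion of $z_p$. ∎

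*Proof of Proposition 3.2.* Put $\delta_k=|\beta|^2F_k^2$. Since $\operatorname{Im}\beta=-|\beta|^2J$, we have $\eta_{k-1}=(1+\delta_k)\eta_k$. In particular, $F_k$, $\rho_k$ and $1/\eta_k$ increase with $k$. From (3.4),
$$|\beta|J\le1,\qquad \mathcal N_k\gtrsim\omega^3,\qquad \rho_k\mathcal N_k\lesssim\omega^2,\qquad \delta_k\le\mathcal N_k^{-1},\qquad \sum_k\delta_k\lesssim\log n. \tag{S.2}$$
We often use $F_k=J/\sqrt{\mathcal N_k}=\sqrt{\mathcal N_k}/\eta_k$ and $|\beta|F_k^2\le1/\eta_k$.

**Step 1: one increment.** Let $\phi$ be an arbitrarily small power of $n$, with $\phi^{100}\le N^\varepsilon$. Note that $\Delta_0=0$. Let $k_*$ be the first $k$ at which one of the bounds
$$\|\mathcal T\Delta_k\|+\|\mathcal R\Delta_k\|\le\phi^6\rho_kJ,\qquad \|\mathcal W\Delta_k\|_F\le\phi^4F_k,\qquad |\operatorname{Tr}\Delta_k|\le\phi^{20}\omega/\eta_k \tag{S.3}$$
fails. All sums and martingales below are stopped at $k_*$.

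Fix $k\le k_*$ and condition on $\mathcal F_{k-1}$. We drop the subscript $k$ from $\mathbf x,F,\rho,\eta,\delta$. Set $G=G_{k-1}$ and $\hat G=(H_{k-1}-z_k)^{-1}$, so that $\hat G=G+\beta G\hat G$. Since $|\beta|/\eta\le1/\omega$ and $\operatorname{Im}G=\eta_{k-1}|G|^2$, (S.3) implies
$$\|G\|_F^2\vee\|\hat G\|_F^2\le(1+C/\omega)F^2,\qquad \big\|\mathcal T|\hat G|^2\big\|\lesssim\phi^6\rho F^2. \tag{S.4}$$
Lemma 2.1 then gives $\|\hat G-\Pi\|_\star\lesssim\phi^4F$ and $\|\hat G^2\|_\star\lesssim\phi^3\sqrt\rho\,F^2$. Also $\|\Pi\|_F=F_0\le F$. Put
$$y=\hat G\mathbf x,\qquad Z_0=\mathbf x'\hat G\mathbf x-\operatorname{Tr}\hat G,\qquad Y_0=y'y-\operatorname{Tr}\hat G^2,$$
$$Z=\mathbf x'\hat G\mathbf x-S=\operatorname{Tr}\Delta_{k-1}+\beta\operatorname{Tr}G\hat G+Z_0 .$$
By Corollary 2.3, the event
$$\mathcal E_k=\{|y|\le\phi F,\ \ |Z_0|\le\phi^5F,\ \ |Y_0|\le\phi^4\sqrt\rho\,F^2\}$$
has high conditional probability. On it, $|Z|\le2\phi^5F$ and $|\beta Z|\le\frac12$.

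The Sherman–Morrison formula gives
$$G_k-G_{k-1}=\beta\hat G^2-\beta^2\hat GG\hat G-\frac{\beta\,yy'}{1+\beta Z}. \tag{S.5}$$
Let $\varphi=\mathbf 1_{\mathcal E_k}/(1+\beta Z)$. Since $\mathbb E\mathbf x\mathbf x'=I$, on $\mathcal E_k$ we can rewrite (S.5) as
$$G_k-G_{k-1}=-\beta\big(\varphi yy'-\mathbb E[\varphi yy']\big)+\hat GC_k\hat G, \tag{S.6}$$
where
$$C_k=\beta\,\mathbb E[(1-\varphi)\mathbf x\mathbf x']-\beta^2G,\qquad \|C_k\|\lesssim\phi^5|\beta|^2F .$$
The first term of (S.6) is a martingale difference. We call the second the drift. With high probability all the $\mathcal E_k$ occur, so we may sum (S.6).

**Step 2: partial traces.** Let $B$ be $\mathcal T(yy')$ or $\mathcal R(yy')$. Then $\|B\|\le\|u(y)\|^2\lesssim|y|^2$. Both $BB^*$ and $B^*B$ are bounded by $\|u(y)\|^2$ times $\mathcal T(yy^*)$ or its conjugate, tensored with $I$ in the case of $\mathcal R$. Since $\mathbb Eyy^*=|\hat G|^2$, both conditional variances of the corresponding martingale difference have norm at most
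$$C|\beta|^2\,\sup_{\mathcal E_k}\|u(y)\|^2\ \big\|\mathcal T|\hat G|^2\big\|\lesssim\phi^8\delta\rho F^2. \tag{S.7}$$
The difference itself has norm $O(\phi^2/\eta)$. We have $\sqrt{\rho_k}F_k\le\rho_kJ$ and $1/\eta_k\le\rho_kJ$. So Freedman's inequality (Section S4) shows that the martingale at time $k$ is $\prec\phi^4\rho_kJ$. By (2.2), each drift contributes $O(\phi^{11}\delta\rho F)$, and the sum of the drifts is $\prec\rho_kJ$.

For $\mathcal W$, the martingale differences have Frobenius norm $O(\phi^2\sqrt\delta\,F)$. Regarding them as column vectors, we see that the martingale is $\prec\phi^2F_k$. By (2.2), each drift contributes $O(\phi^8\delta\sqrt\rho\,F)$, and the sum of the drifts is $\prec F_k$.

**Step 3: the trace.** Take the trace in (S.5) and expand $(1+\beta Z)^{-1}$ to first order. For $g_k=\eta_k\operatorname{Tr}\Delta_k$, this gives on $\mathcal E_k$
$$g_k=\alpha_kg_{k-1}+d_k+O(\phi^{12}\omega\delta_k),$$
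where
$$\alpha_k=\frac{1+\beta^2\operatorname{Tr}\hat G^2}{1+\delta_k},\qquad d_k=\eta_k\big(-\beta Y_0+\beta^2Z_0\operatorname{Tr}\hat G^2\big).$$
Indeed, the omitted terms are bounded by a constant times
$$\eta\Big(|\beta|^2F^2/\eta+|\beta|^3F^4+|\beta|^2|Y_0Z|+|\beta|^3|y|^2|Z|^2\Big),$$
and (S.2) applies.

The $d_k$ are martingale differences with conditional $L^h$ norm $O(\phi^4\omega\sqrt{\delta_k})$. By Burkholder's inequality, $\mathcal M_k=\sum_{i\le k}d_i\prec\phi^4\omega$. By (S.4), $|\alpha_k|\le1+C\delta_k/\omega$ and $|\alpha_k-1|\lesssim\delta_k$. In particular, all products of consecutive $\alpha_k$ are bounded. Iterating
$$g_k-\mathcal M_k=\alpha_k(g_{k-1}-\mathcal M_{k-1})+(\alpha_k-1)\mathcal M_{k-1}+O(\phi^{12}\omega\delta_k)$$
gives $g_k\prec\phi^{12}\omega$.

Steps 2 and 3 improve every bound in (S.3) up to and including time $k_*$. Hence, with high probability, (S.3) never fails. Since $\phi$ is an arbitrarily small power of $n$, part (i) follows.

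**Step 4: proof of (ii).** By scaling and polarization we may take $e=f$ and $e'\operatorname{Im}G_je=1$. Start at time $j$, and stop also when $e'\operatorname{Im}G_ke>2$. Before stopping, $|\hat Ge|^2\lesssim1/\eta$.

Add to $\mathcal E_k$ the high-probability condition $|e'y|\le\phi|\hat Ge|$, and test (S.6) against $e$. The martingale difference is $O(\phi^2\sqrt{\delta_k/\mathcal N_k})$, and the drift is $O(\phi^5\delta_k/\sqrt{\mathcal N_k})$. Their sums are $\prec\phi^5\mathcal N_k^{-1/2}$. So with high probability the additional stopping does not occur, and (ii) follows.

**Step 5: proof of (iii).** Take $\omega=N^{1/15}$. Then $\mathcal N_0\asymp N^{7/15}\le n$, so $\rho_k\asymp1/\mathcal N_k$. We improve the bound on $\|u(y)\|$ used in Step 2.

Write $\mathbf x=O\xi$, with $\xi$ standard Gaussian if $\mathbf x$ is Gaussian. Let $o_\alpha$ be the columns of $O$, and put $U_\alpha=u(\hat Go_\alpha)$. Then
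$$u(y)=\sum_\alpha\xi_\alpha U_\alpha,\qquad \sum_\alpha U_\alpha^*U_\alpha=\sum_\alpha U_\alpha U_\alpha^*=\mathcal T|\hat G|^2 .$$
The block matrix $(U_{ij})_{i,j=1}^n$ equals $\mathcal R\hat G$. It follows that
$$\sum_{\alpha,\gamma}\|U_\alpha^*U_\gamma\|_F^2=\big\|\mathcal T|\hat G|^2\big\|_F^2\lesssim\frac{\phi^6F^2}{\eta^2},\qquad \sum_{j\ge1,\,l\ge0}\Big\|\sum_iU_{ij}^*U_{il}\Big\|_F^2\lesssim\|\mathcal R\hat G\|^2F^2 .$$
By (S.3) and $\hat G=\Pi+\Delta_{k-1}+\beta G\hat G$, we have $\|\mathcal R\hat G\|\lesssim F_0+\phi^6/\eta$.

Apply Proposition 2.2, or the Gaussian moment bound, to each entry of $u(y)^*u(y)$, and sum the squares. With high conditional probability,
$$\|u(y)\|^2\le\|u(y)^*u(y)\|_F\le\phi^7\varpi_kF^2,\qquad \varpi_k=(\eta_k/\eta_0)^{1/2}+\mathcal N_k^{-1/2}.$$
Add this condition to $\mathcal E_k$ and repeat Step 2 for $\mathcal T$. The variance (S.7) becomes $O(\phi^{13}\delta_k\varpi_k/\eta_k^2)$. The differences are $O(\phi^7\varpi_k/\eta_k)$, and the drifts are $O(\phi^{11}\delta_k\varpi_k/\eta_k)$. Since $\varpi_k\le2$ and $\varpi_k/\eta_k^2$ increases with $k$,
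$$\eta_{p-1}\|\mathcal T\Delta_{p-1}\|\prec\varpi_{p-1}^{1/2}\lesssim N^{-1/20}.$$

An eigenvector as in (iii) satisfies $ee'\le C\eta_{p-1}\operatorname{Im}G_{p-1}$. By positivity,
$$\|u(e)\|^2=\|\mathcal T(ee')\|\prec\omega^3/n+N^{-1/20}\lesssim N^{-1/20}.$$
Also $v(e)_i=o_{i0}'e$ and $|o_{i0}|\le1$. Part (ii) with $j=0$, together with (3.4), gives $v(e)_i^2\prec\omega^3/N$. This proves (iii). ∎

### S3. Proof of Lemma 4.2

Quantities without a tilde refer to $\omega=N^\varepsilon$. Let $z\in\{\mathrm i\eta,2\mathrm i\eta\}$, with $\eta$ as in Section 4. The resolvent identity gives
$$|G(z)-G_{p-1}|\le N^{C\varepsilon}\operatorname{Im}G_{p-1}. \tag{S.8}$$
Lemma 3.1 gives $|S'|\lesssim1/L$ on its disc. Hence $|S(\zeta)-S(\zeta_*)|\lesssim\omega/\sigma$ for every value of the parameter $\omega$. These facts, Proposition 3.2(i) and Corollary 2.3 imply $\sigma Z_j\prec_\varepsilon1$.

*Proof of (a).* Let tildes refer to $\tilde\omega=N^{1/300}$, and let $(\lambda_\alpha,e_\alpha)$ be the eigenpairs of $H_{p-1}$. For $z=\mathrm ij\eta$, write
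$$\sigma Z_j=\sum_\alpha c_\alpha(e_\alpha'\mathbf x)^2+\sigma\big(\operatorname{Tr}\tilde G_{p-1}-S(\zeta_*)\big)+\sigma\big(\mathbf x'\tilde G_{p-1}\mathbf x-\operatorname{Tr}\tilde G_{p-1}\big),$$
where the $c_\alpha$ are the eigenvalues of $\sigma(G(z)-\tilde G_{p-1})$.

The third term is $\prec\sigma\tilde F_{p-1}\asymp N^{-1/600}$. Since $\sigma Z_j\prec_\varepsilon1$, deleting this term changes the expectations of $Q$ by $\prec_\varepsilon N^{-1/600}$. The second term is $\prec\tilde\omega$ and does not depend on $\mathbf x$.

For the first term, $|c_\alpha|\lesssim\tilde\omega^2\sigma^2(|\lambda_\alpha|+\eta)^{-2}$. Applying (3.5) with the parameters $N^\varepsilon$ and $N^{1/15}$ gives
$$\sum_\alpha|c_\alpha|\prec_\varepsilon\tilde\omega^2,\qquad \sum_{|\lambda_\alpha|>N^{2/15}\sigma}|c_\alpha|\prec\tilde\omega^2N^{-1/15}.$$
Expand $Q$ into products of at most three factors $(e_\alpha'\mathbf x)^2$. Their expectations are bounded. If all the eigenvalues involved satisfy $|\lambda_\alpha|\le N^{2/15}\sigma$, the Kendall and Gaussian expectations differ by $\prec N^{-1/40}$, by Propositions 2.5 and 3.2(iii). The total difference is therefore
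$$\prec_\varepsilon N^{-1/600}+\tilde\omega^6N^{-1/40}\lesssim N^{-1/600}.$$

*Proof of (b).* Write $t=t_k$, so that $t\le N^{1/3}\le n^{2/3}$. Now let $(e_\alpha)$ be an $\mathcal F_k$-measurable real orthonormal eigenbasis of $H_k$. All $M\times M$ matrices are written in this basis. Put
$$u_\alpha=u(e_\alpha),\qquad v_\alpha=v(e_\alpha),\qquad \nu=\sigma\operatorname{Im}G_k=\operatorname{diag}(\nu_\alpha).$$
Then $\operatorname{Tr}\nu\prec_\varepsilon1$.

**Step 1: splitting $\nu$.** Let tildes now refer to $\tilde\omega=t^{3/5}$, which lies in the allowed range. Then $\tilde{\mathcal N}_k\asymp t^{11/5}$. We claim that
$$\sigma^2\|G_k-\tilde G_k\|_F^2\prec t^{-9/5}. \tag{S.9}$$

Put $t_\circ=tN^{-1/3}$, so that $z_k=t_\circ\zeta+(1-t_\circ)z_p$. By Lemma 3.1 and Cauchy's estimate, $|dz_p/d\zeta|\lesssim N^{-1/3}+|\theta|$. This is at most $t_\circ/2$ on the disc $|\zeta-\zeta_*|\le cRt_\circ$, for a small constant $c$. Consequently, the function
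$$\Gamma(\zeta_1,\zeta_2)=\frac{S(\zeta_1)-S(\zeta_2)}{z_k(\zeta_1)-z_k(\zeta_2)}$$
is analytic on the corresponding bidisc, where $|\Gamma|\lesssim(Lt_\circ)^{-1}\asymp(\sigma^2t)^{-1}$.

Expand $\|G_k-\tilde G_k\|_F^2$ into four traces and apply the resolvent identity to each. All denominators have modulus $\gtrsim\sigma t$. By Proposition 3.2(i), each numerator has error $\prec(\sigma t)^{-1}$. Up to an error $\prec(\sigma t)^{-2}$, we obtain
$$\Gamma(\zeta,\bar\zeta)-\Gamma(\zeta,\bar{\tilde\zeta})-\Gamma(\tilde\zeta,\bar\zeta)+\Gamma(\tilde\zeta,\bar{\tilde\zeta}).$$
All these arguments lie within $O(Rt_\circ\tilde\omega/t)$ of $\zeta_*$. Cauchy's estimate for the mixed derivative bounds the expression by $C(\sigma^2t)^{-1}(\tilde\omega/t)^2$. This proves (S.9).

Since $\nu=\sigma\eta_k|G_k|^2$, we can write $\nu=\nu^{(1)}+\nu^{(2)}$ with diagonal matrices
$$0\le\nu^{(1)}\le2\sigma\eta_k|\tilde G_k|^2,\qquad 0\le\nu^{(2)}\le2\sigma\eta_k|G_k-\tilde G_k|^2 .$$
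We have $\|\nu^{(1)}\|\le2\sigma\eta_k/\tilde\eta_k^2\prec_\varepsilon t^{-11/5}$. Together with (S.9) and Proposition 3.2(i), this gives
$$\operatorname{Tr}\nu^{(2)}\prec_\varepsilon t^{-4/5},\qquad \|\nu^{(1)}\|_F\prec_\varepsilon t^{-11/10},\qquad \|\mathcal T\nu^{(1)}\|\prec_\varepsilon n^{-1}+t^{-11/5}\lesssim t^{-3/2}.$$
By (2.3), every diagonal $D$ with $|D|\le\nu$ therefore satisfies
$$\|D\|_\star\prec_\varepsilon t^{-3/4}. \tag{S.10}$$
Moreover, $\sum_\alpha\nu_\alpha|v_\alpha|^2=\sum_io_{i0}'\nu\,o_{i0}\prec_\varepsilon1\wedge(n/N)$, by the trace bound, Proposition 3.2(ii) and (3.4).

**Step 2: averaging over signs.** For a Kendall vector $\mathbf x$ and symmetric $B,B^1$, put
$$\kappa(B,B^1)=\operatorname{Cov}(\mathbf x'B\mathbf x,\mathbf x'B^1\mathbf x)-2\operatorname{Tr}BB^1,$$
where the covariance is taken bilinearly. This is the contraction of $B\otimes B^1$ with the fourth cumulant tensor of $\mathbf x$, which is fully symmetric. The quantity $(\mathbb E_x-\mathbb E_g)Q$ is the real or imaginary part of $\kappa(B,B^1)$, where
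$$B=\sigma\operatorname{Im}G(z),\qquad B^1=\sigma G(z^1),\qquad z,z^1\in\{\mathrm i\eta,2\mathrm i\eta\}.$$

The vectors $\mathbf x_{k+1},\dots,\mathbf x_{p-1}$ are Gaussian. So, given $\mathcal F_k$, the law of $H_{p-1}$ is invariant under conjugation by diagonal sign matrices. Such a conjugation leaves $\Psi$ unchanged. Averaging over the signs, we may replace $\kappa(B,B^1)$ by
$$\sum_{\alpha,\gamma}\kappa_{\alpha\gamma}B_{\alpha\alpha}B^1_{\gamma\gamma}+2\sum_{\alpha\ne\gamma}\kappa_{\alpha\gamma}B_{\alpha\gamma}B^1_{\alpha\gamma},\qquad \kappa_{\alpha\gamma}=\kappa(e_\alpha e_\alpha',e_\gamma e_\gamma').$$
By Proposition 3.2(ii) and (S.8),
$$|B_{\alpha\gamma}|+|(B^1-\sigma G_k)_{\alpha\gamma}|\prec_\varepsilon\sqrt{\nu_\alpha\nu_\gamma}.$$
Thus the averaged expression equals $\kappa(\operatorname{diag}B,\sigma G_k)$, up to an error $\prec_\varepsilon\sum|\kappa_{\alpha\gamma}|\nu_\alpha\nu_\gamma$. By Corollary 2.3, Proposition 3.2(i) and (S.10),
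$$\kappa(\operatorname{diag}B,\sigma G_k)\prec_\varepsilon t^{-3/4}\sigma F_k\lesssim t^{-5/4}.$$
It remains to prove that $\sum|\kappa_{\alpha\gamma}|\nu_\alpha\nu_\gamma\prec_\varepsilon t^{-11/10}$.

**Step 3: the sum of cumulants.** For fixed $\alpha$, we have $\sum_\gamma|\kappa_{\alpha\gamma}|\nu_\gamma=\kappa(e_\alpha e_\alpha',D)$ for a diagonal $D$ with $|D|\le\nu$. This is $\prec_\varepsilon t^{-3/4}$ by (S.10). So the terms containing $\nu^{(2)}$ contribute $\prec_\varepsilon t^{-4/5-3/4}$, and we may replace both weights by $\nu^{(1)}$.

Use Proposition 2.2 to write $(e_\alpha'\mathbf x)^2-1=Q_{1\alpha}+Q_{2\alpha}$. Both terms are bounded in $L^2$, and
$$\kappa_{\alpha\gamma}=\mathbb E(Q_{1\alpha}+Q_{2\alpha})(Q_{1\gamma}+Q_{2\gamma})-2\cdot\mathbf 1_{\alpha=\gamma}.$$
The last term contributes $2\|\nu^{(1)}\|_F^2$. For any choice of signs, $\|\sum_\gamma\pm\nu^{(1)}_\gamma Q_{1\gamma}\|_{L^2}\lesssim\|\nu^{(1)}\|_F$. Hence the terms containing a factor $Q_1$ contribute $O(\operatorname{Tr}\nu\,\|\nu^{(1)}\|_F)\prec_\varepsilon t^{-11/10}$.

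By (2.4) and the orthogonality of canonical functions,
$$\mathbb EQ_{2\alpha}Q_{2\gamma}=c_1\sum_{j\ne l}(u_\alpha'u_\alpha)_{jl}(u_\gamma'u_\gamma)_{jl}+c_2\,(u_\alpha'v_\alpha)'(u_\gamma'v_\gamma),$$
with absolute constants $c_1,c_2$. The first sum has modulus at most
$$\operatorname{Tr}(u_\alpha'u_\alpha u_\gamma'u_\gamma)+\sum_j(u_\alpha'u_\alpha)_{jj}(u_\gamma'u_\gamma)_{jj}.$$
Its weighted total is at most $2\|\mathcal T\nu^{(1)}\|_F^2\prec_\varepsilon t^{-3/2}$. For the second term, put $f=u_\alpha'v_\alpha$, so that $|f|\lesssim1$. By the Cauchy–Schwarz inequality,
$$\sum_\gamma\nu^{(1)}_\gamma|f'u_\gamma'v_\gamma|\lesssim\Big(\|\mathcal T\nu^{(1)}\|\sum_\gamma\nu_\gamma|v_\gamma|^2\Big)^{1/2}\prec_\varepsilon\big(N^{-1}+t^{-11/5}\big)^{1/2}\lesssim t^{-11/10}.$$
Summing against $\nu^{(1)}_\alpha$ finishes the proof. ∎

### S4. Some basic tools

**Freedman's inequality** [Tr, Corollary 1.3]. Consider a martingale of $d_1\times d_2$ matrices that starts at zero and whose differences $D_k$ have norm at most $B$. Suppose that $\sum_k\mathbb E[D_kD_k^*\mid\mathcal F_{k-1}]$ and $\sum_k\mathbb E[D_k^*D_k\mid\mathcal F_{k-1}]$ have norm at most $V$. Then
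$$\mathbb P\Big(\Big\|\sum_kD_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{V+Bx/3}\Big).$$
In polynomial dimension, the martingale is thus $\prec\sqrt V+B$.

As a consequence, let $D$ be deterministic, let $|c_i|\le1$, and let the $\mathbf g_i$ be independent standard Gaussian vectors, with all sizes polynomial in $n$. Truncating $|D\mathbf g_i|$ at $n^c\|D\|_F$, for arbitrarily small $c$, gives
$$\Big\|\sum_{i\le k}c_iD(\mathbf g_i\mathbf g_i'-I)D'\Big\|\prec\sqrt k\,\|D\|\,\|D\|_F+\|D\|_F^2. \tag{S.11}$$

**Rigidity for Wishart matrices** [BEKYY, Theorem 2.10]. Assume $\log q\asymp\log d$. Let $\mu_1\ge\dots\ge\mu_N$ be the nonzero eigenvalues of $W$, and let $\gamma_i$ be their Marchenko–Pastur quantiles. Then $|\mu_i-\gamma_i|\prec RN^{-2/3}i^{-1/3}$ for $i\le N/2$. If $q/d$ stays away from $1$, the same holds with $i$ counted from the lower edge. In that case $\mu_N\gtrsim L$ with high probability.

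The $i$-th quantile from the edge under consideration is at distance $\asymp\sigma i^{2/3}$ from $E$. Summing over $i$ gives
$$\sum_{i\le N}\frac1{|\mu_i-E|+\sigma}\prec\frac{N^{1/3}}\sigma\asymp\frac NR. \tag{S.12}$$
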